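\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Revenue Maximization with Monotone Valuations\\ and the Order Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one buyer whose values for $m$ outcomes lie in $[1,H]$, are arbitrarily correlated, and
increase along a known order. For a total order, Dughmi, Han and Nisan gave nearly optimal auctions of
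quasi-polynomial size. We show that quasi-polynomial size is necessary. For large $m$, $H\ge4$, small
$\eps$ and $\ln H/\eps^2\le\sqrt m$, the menu size and description length needed for a $1-\eps$ fraction
of the optimal revenue are $m^{\Theta(\log H/\eps^2)}$. So is the number of samples, up to a factor $H^2$.
More generally, for every self-dual partial order these complexities are polynomially related to the
order polynomial evaluated at about $\ln H/\eps^2$, with no upper limit on that quantity. For an
arbitrary partial order the same holds up to a logarithmic factor in the exponent.
\end{abstract}

\section{Introduction}

This paper asks how much simpler revenue maximization becomes when all types of buyer agree on which
outcomes are better. We first recall what is known without such agreement.

\subsection{Background}

A seller with one item and one buyer can do no better than to post a price \cite{Myerson}. With several
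items and correlated values, long menus of lotteries can earn far more than short ones \cite{BCKW,HN}.
Dughmi, Han and Nisan \cite{DHN} showed that the difficulty does not depend on how auctions are written
down. Consider a unit-demand buyer with values in $[1,H]$ for $m$ items. A uniform price earns an
$\Omega(1/\log H)$ fraction of the optimal revenue. When $H<2^{m/400}$, improving this guarantee by more
than a constant factor takes $2^{\Omega(m)}$ bits in any representation language, and hence exponentially
many samples from the prior.

One escape is to assume independent values, for which polynomially many samples suffice \cite{DHN,GW}.
Dughmi, Han and Nisan found another that permits arbitrary correlation. If valuations are
\emph{monotone}, that is $v(1)\le\dots\le v(m)$, then
\begin{equation}\label{eq:old}
m^{O((\log^3H+\log^2\eps^{-1})/\eps^2)}
\end{equation}
menu entries give a $1-\eps$ fraction of the optimal revenue, and such a menu can be learned. Their lower
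bound relies on buyers who like unrelated sets of items, so it does not apply here. This leaves open
whether \eqref{eq:old} can be replaced by a polynomial in $m$, $H$ and $1/\eps$.

Later work on ordered items has narrowed the valuations or changed the benchmark. In the FedEx problem
\cite{FGKK} a valuation has a single jump. There, exact optimality can require an exponential menu, but
polynomial menus are nearly optimal \cite{SSW}. For single-minded buyers and partially ordered items,
exactly optimal menus can be unboundedly large \cite{DGSSW}. Chawla, Rezvan, Teng and Tzamos \cite{CRTT}
allow general ordered valuations. For a total order they show that item prices are within a constant
factor of the best \emph{buy-many} mechanism, and they give an approximation scheme for the best item
prices. We keep the unrestricted benchmark of \cite{DHN}. For it we know of no improvement of
\eqref{eq:old}, and of no superpolynomial lower bound for approximation.

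\subsection{Our Setting}

We allow any partial order $P$ on the $m$ outcomes, and call a valuation monotone if $v(e)\le v(e')$
whenever $e\le e'$ in $P$. The order is \emph{self-dual} if it is isomorphic to its reverse. Total orders
are self-dual, and so are disjoint unions of total orders, which model several product lines with several
quality levels each. Free disposal of any collection of goods, each in any supply, also gives a self-dual
order, since taking complements reverses inclusion of bundles.\footnote{Our results are unaffected if the
empty bundle is treated as the outside option; see the comment at the end of Section~\ref{sec:families}.}

Our bounds are expressed through
\[
N_P(k)=\text{the number of monotone maps }P\to\{0,1,\dots,k\},
\]
which is the \emph{order polynomial} of $P$ at $k+1$. For a total order, $N_P(k)=\binom{m+k}{k}$. For $w$
product lines with $n$ levels each it is $\binom{n+k}{k}^w$. For two goods with $a$ and $b$ possible
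quantities it is the number of plane partitions in an $a\times b\times k$ box.

To see why a lower bound is not immediate, recall that the hard distributions of \cite{BCKW,HN,DHN} give
each type of buyer a lottery that the other types value less. Monotonicity works against this. If my value
jumps at item $j$ and the seller offers me item $j$, then every buyer whose value jumps earlier likes the
offer as much as I do. Our remedy is to give each buyer a second jump at the mirror-image position. A
buyer whose first jump is earlier than mine then has her second jump later. A lottery over my two jump
positions is thus worth strictly more to me than to anyone whose jumps are elsewhere. With $k$ such pairs
of jumps we can tell apart about $(m/k)^{\Omega(k)}$ types by a margin of order $1/k$.

\subsection{Our Results}

We measure three resources, each in the worst case over priors: the number of menu entries, the number of
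bits in the best representation language, and the number of samples. Throughout, $m_0$ and $\eps_0$ are
suitable absolute positive constants, and all constants hidden in asymptotic notation are absolute. Our
first result gives the right exponent in \eqref{eq:old}.

\begin{theorem}\label{thm:chain}
Let $m\ge m_0$, $H\ge4$, $0<\eps\le\eps_0$ and $k=\lceil\ln H/\eps^2\rceil$. For valuations in $[1,H]^m$
that are monotone in a total order, the menu size and the representation complexity needed for a $1-\eps$
fraction of the optimal revenue are both $\binom{m+k}{k}^{\Theta(1)}$. The number of samples needed is
between $\binom{m+k}{k}^{\Omega(1)}$ and $H^2\binom{m+k}{k}^{O(1)}$. If $\ln H/\eps^2\le\sqrt m$, then
$\binom{m+k}{k}=m^{\Theta(\log H/\eps^2)}$.
\end{theorem}

For $H=m$ and fixed small $\eps$, all three complexities are therefore $m^{\Theta(\log m)}$. Even for
$H=4$ there is no bound polynomial in $m$ and $1/\eps$. The factor $1/\eps^2$ in the exponent of
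\eqref{eq:old}, which arises there from a rounding argument, is necessary.

One might still hope that polynomial resources give a constant fraction of the optimal revenue. They do
not. Write
\[
\psi(s)=\max\{s,\sqrt s\}.
\]

\begin{theorem}\label{thm:poly}
Let $m\ge m_0$ and $4\le H\le2^m$, and let $1\le d\le m^{1/3}$ be an integer. For valuations in $[1,H]^m$
that are monotone in a total order, a seller limited to $m^d$ menu entries, bits or samples loses a factor
$1+\Omega(\psi(\ln H/d))$ of the optimal revenue in the worst case. Menus with $m^{O(d)}$ entries lose at
most a factor $1+O(\psi(\ln H/d))$.
\end{theorem}

For fixed $d$ the loss is $\Theta(\log H)$, the same order as the loss from posting one price for the top
item. So the logarithmic barrier of \cite{DHN} for polynomial-size auctions holds even when all buyers rank
the items identically.

Our most general result shows that the binomial coefficient in Theorem~\ref{thm:chain} appears because it
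is an order polynomial.

\begin{theorem}\label{thm:poset}
Let $m,H,\eps,k$ be as in Theorem~\ref{thm:chain}, let $P$ be a partial order on $m$ outcomes, and let
$N=N_P(k)$. For $P$-monotone valuations in $[1,H]^m$, a $1-\eps$ fraction of the optimal revenue can be
obtained with $N^{O(1)}$ menu entries, $N^{O(1)}$ bits and $H^2N^{O(1)}$ samples. The number of entries,
the number of bits and the number of samples must each be at least
\begin{enumerate}
\item $N^{\Omega(1)}$, if $P$ is self-dual;
\item $N^{\Omega(1/\log(2+h/k))}$, for any $P$ whose longest chain has $h$ elements.
\end{enumerate}
\end{theorem}

The bounds thus match, up to a constant in the exponent, for every self-dual order and for every order of
height $O(k)$.

The upper bounds are a short application of the price-discounting argument attributed to Nisan (see
\cite{BBHM,DHN}). The lower bounds have two parts. The first converts a family of types that can be told
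apart by lotteries into a hard prior. It follows the plan of \cite{DHN}: random equal-revenue scales, one
lottery per type, and a union bound. Our margins are small, however, so we need a margin $\delta$ to raise
revenue by order $\sqrt{\delta\log H}$. Balseiro, Besbes and Castro \cite{BBC} found the related effect that
relaxing incentive constraints by $\delta$ yields a gain whose exponent in $\delta$ approaches $1/2$ as the
revenue curve flattens. The second part, which is the main new step, builds such a family of size
polynomially related to the order polynomial. A counting argument shows that this polynomial is large for
one of two reasons: freedom in the sizes of the jumps, or freedom in their positions. We exploit the first
in any order, and the second by mirroring.

Two questions remain open. We do not know whether the logarithmic factor in the second case of
Theorem~\ref{thm:poset} can be removed. We also do not know the constant in the exponent of
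Theorem~\ref{thm:chain}, and have not tried to optimize ours.

\section{Preliminaries}

\subsection{The Model}

We identify $P$ with its set of $m$ outcomes, also called items. A valuation is a monotone vector
$v\in[1,H]^P$, where $H\ge4$, and $\|\cdot\|$ is the maximum norm. A \emph{lottery} is a nonnegative vector
$x\in\mathbb R^P$ with coordinate sum at most $1$. An auction is a \emph{menu} $M$, a closed set of entries
$(x,p)$ consisting of a lottery and a price $p\ge0$. Every menu contains the null entry $(0,0)$, which we
do not count. The buyer takes an entry maximizing $v\cdot x-p$, breaking ties toward the higher price as in
\cite{DHN}. Her payment is $\Rev(M,v)\le\|v\|$, so entries priced above $H$ can be discarded. For a prior
$\D$, put $\Rev(M,\D)=\Ex_{v\sim\D}\Rev(M,v)$ and $\Rev(\D)=\sup_M\Rev(M,\D)$.

\subsection{Budgets and Benchmarks}

A \emph{representation language} is any map from binary strings to menus. A \emph{learner} is any
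procedure, possibly randomized and of unlimited running time, that maps independent samples from $\D$ to a
menu. It should meet its guarantee with probability at least $2/3$. Languages and learners may depend on
$P$, $H$ and the target accuracy, but not on $\D$. We treat the three resources together.

\begin{definition}
\emph{Budget $C$ loses a factor $\rho$} if, for every language and every learner using at most $C$ samples,
there is a finitely supported prior $\D$ such that $\Rev(M,\D)\le\Rev(\D)/\rho$ holds
\begin{enumerate}
\item for every $M$ represented by at most $C$ bits;
\item for every $M$ with at most $C$ entries;
\item with probability at least $9/10$ for the output $M$ of the learner.
\end{enumerate}
\end{definition}

We will often use that $\psi(as)\ge a\psi(s)$ for $0\le a\le1$.

\subsection{Counting Monotone Maps}

\begin{fact}\label{fact}
The function $N_P$ is nondecreasing, and for positive integers $k,k'$,
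\[
N_P(k+k')\le N_P(k)N_P(k'),\qquad
N_P(k)\ge\binom{m+k}{k}\ge\max\bigl\{m+k,\ (k+1)^{\ln m},\ (m+1)^{\ln k}\bigr\}.
\]
\end{fact}

\begin{proof}
A monotone map $f$ is determined by the monotone maps $\min(f,k)$ and $\max(f-k,0)$, which gives the first
inequality. The binomial coefficient counts the maps that are monotone along a fixed linear extension of
$P$. It is at least $m+k$, and it equals $\prod_{i=1}^m(1+k/i)\ge\prod_{i=1}^m(1+k)^{1/i}\ge(k+1)^{\ln m}$.
The last bound is symmetric.
\end{proof}

We also use Dilworth's theorem, that a finite order whose largest antichain has $w$ elements splits into
$w$ chains, and its dual, that an order whose longest chain has $h$ elements splits into $h$ antichains.

\section{Constructions of Small Menus}

\subsection{Rounding Entries}

For a positive integer $K$, let $\cE_K$ be the set of entries whose probabilities are multiples of $1/(mK)$
and whose price is a multiple of $1/K$ in $[0,H+1]$. Then $\log|\cE_K|=O(m\log(mK)+\log H)$. Given
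$0<\theta<1$, we \emph{round} an entry $(x,p)$ to $(\tilde x,\tilde p)\in\cE_K$ by rounding the
probabilities down and the discounted price $(1-\theta)p$ up. The null entry rounds to itself.

\begin{lemma}\label{lem:round}
Suppose that valuation $w$ chooses $(x,p)$ in $M$. Let $\tilde M$ consist of the roundings of some entries
of $M$, including $(x,p)$. Then for every valuation $v$,
\[
\Rev(\tilde M,v)\ge(1-\theta)\left(p-\frac{2\|v-w\|+2\|v\|/K}{\theta}\right).
\]
\end{lemma}

\begin{proof}
Let $v$ choose the rounding $(\tilde y,\tilde q)$ of $(y,q)\in M$. Since $\|v\|\ge1$,
\[
v\cdot y-(1-\theta)q\ \ge\ v\cdot\tilde y-\tilde q\ \ge\ v\cdot\tilde x-\tilde p\ \ge\
v\cdot x-(1-\theta)p-2\|v\|/K.
\]
Adding $w\cdot x-p\ge w\cdot y-q$ gives
$\theta(p-q)\le(v-w)\cdot(y-x)+2\|v\|/K\le2\|v-w\|+2\|v\|/K$. The payment is $\tilde q\ge(1-\theta)q$.
\end{proof}

\subsection{One Entry per Monotone Map and Scale}

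\begin{theorem}\label{thm:upper}
Let $P$ be any partial order, $k\ge1$ an integer, $H\ge4$ and $N=N_P(k)$. For every prior there is a menu
with at most $N(2+\log_2H)$ entries, described by $(N\log H)^{O(1)}$ bits, whose revenue is within a factor
$1+O(\psi(\ln H/k))$ of optimal. A learner can find such a menu from $H^2(N\log H)^{O(1)}$ samples.
\end{theorem}

\begin{proof}
Let $\cM$ be the family of menus with at most $N(2+\log_2H)$ entries, all from $\cE_k$. As $m,k\le N$, we
have $\log|\cM|=(N\log H)^{O(1)}$.

Fix a prior $\D$ and a menu $M$. Partition the support of $\D$ into cells according to the scale
$s=2^{\lceil\log_2\|v\|\rceil}$ and the monotone map $\lfloor kv/s\rfloor$. There are at most
$N(2+\log_2H)$ cells, and $\|v-w\|\le2\|v\|/k$ for $v,w$ in one cell. In each cell pick a valuation $w$
whose payment in $M$ is within $1/k$ of the supremum over the cell. Round the entries chosen by these
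valuations, with $K=k$, to get $\tilde M\in\cM$. By Lemma~\ref{lem:round}, every $v$ in the support
satisfies
\[
\Rev(M,v)\le\frac{\Rev(\tilde M,v)}{1-\theta}+\frac{7\|v\|}{k\theta}.
\]
For each integer $0\le i\le\log_2H$, the family $\cM$ also contains the menu $M_i$ that sells every item at
price $2^i$, and $\|v\|\le2\sum_i\Rev(M_i,v)$. Let $r$ be the best expected revenue among $\tilde M$ and
the $M_i$. With $\gamma=14(1+\log_2H)/k$ and $\theta=\sqrt\gamma/(1+\sqrt\gamma)$ we obtain
\[
\Rev(M,\D)\le\Bigl(\frac1{1-\theta}+\frac\gamma\theta\Bigr)r=(1+\sqrt\gamma)^2r .
\]
Since $M$ is arbitrary and $\cM$ is finite, this proves the first claim.

The learner finds an optimal menu for the empirical distribution by linear programming, and applies the
construction above to that menu and that distribution. Put $\beta=1/(4k)$ and fix $M^*$ with
$\Rev(M^*,\D)\ge\Rev(\D)-\beta$. By Hoeffding's inequality, $O(H^2k^2\log|\cM|)$ samples estimate the
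revenue of every menu in $\cM\cup\{M^*\}$ to within $\beta$, with probability at least $2/3$. Both
$\Rev(\D)$ and the empirical revenue of the output are at least $1$. So the output earns at least
$(1-\beta)(1-2\beta)(1+\sqrt\gamma)^{-2}\Rev(\D)$.
\end{proof}

\section{Lower Bound for Monotone Valuations}

\subsection{The Lower Bound}

Set $\lambda_P(k)=1$ if $P$ is self-dual. Otherwise set $\lambda_P(k)=\log_2(2+h/k)$, where $h$ is the
number of elements in a longest chain.

\begin{theorem}\label{thm:lower}
There is an absolute constant $0<c\le1$ such that the following holds. Let $P$ have $m\ge m_0$ elements,
let $k\ge1$ be an integer, and let $4\le H\le e^{m+k}$. Then budget $N_P(k)^{c/\lambda_P(k)}$ loses a
factor $1+c\,\psi(\ln H/k)$.
\end{theorem}

The proof goes through the following notion. Versions of it underlie the lower bounds of
\cite{BCKW,HN,DHN}.

\begin{definition}
A \emph{$\delta$-separated family} of size $n$ on $P$ consists of monotone maps $f_1,\dots,f_n:P\to[0,1]$
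and lotteries $x_1,\dots,x_n$ such that $x_j\cdot(f_j-f_i)\ge\delta$ for all $i\ne j$.
\end{definition}

A separated family on a subset $P'\subseteq P$, with the induced order, extends to $P$. Keep the lotteries,
and let $f_i(e)$ be the largest value of $f_i$ on the elements of $P'$ that are at most $e$, or $0$ if there
are none.

\begin{proposition}\label{prop:transfer}
There is an absolute constant $A$ such that the following holds for $m\ge2$, $H\ge4$ and $0<\delta\le1$. If
$P$ has a $\delta$-separated family of size $n_0\ge(m\ln H/\delta)^A$, then budget $\sqrt{n_0}$ loses a
factor $1+\psi(\delta\ln H)/48$.
\end{proposition}

\begin{proposition}\label{prop:family}
For every nonempty $P$ and integer $k\ge1$, there is a $\frac1{80k}$-separated family on $P$ of size at
least $N_P(k)^{1/(80\lambda_P(k))}/(80k)$.
\end{proposition}

We prove these in Sections~\ref{sec:transfer} and~\ref{sec:families}.

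\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $k\ge k_0$, a large absolute constant. The order $P$ contains a chain or an antichain
$P'$ with $m'\ge\sqrt m$ elements, and in either case $P'$ is self-dual. Apply
Proposition~\ref{prop:family} to both $P$ and $P'$, and let $n_0$ be the size of the larger family. By
Fact~\ref{fact} for $P'$,
\[
n_0\ge\frac1{80k}\max\bigl\{(k+1)^{\ln m'},(m'+1)^{\ln k}\bigr\}^{1/80}.
\]
This exceeds any prescribed power of $mk$ once $m_0$ and $k_0$ are large. Since $\ln H\le m+k$, we may
assume $n_0\ge(80km\ln H)^A$ and $n_0\ge80k$. The latter gives
$n_0^2\ge80kn_0\ge N_P(k)^{1/(80\lambda_P(k))}$. By Proposition~\ref{prop:transfer}, budget
$N_P(k)^{1/(320\lambda_P(k))}$ loses a factor $1+\psi(\ln H/k)/3840$.

If $k<k_0$, use the result for $k_0$. This does not decrease $N_P$ or increase $\lambda_P$, and it divides
$\psi(\ln H/k)$ by at most $k_0$. So $c=1/(3840k_0)$ works in all cases.
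\end{proof}

\subsection{The Theorems from the Introduction}

\begin{proof}[Proof of Theorems~\ref{thm:chain} and~\ref{thm:poset}]
For the upper bounds, apply Theorem~\ref{thm:upper} with $ak$ in place of $k$, for a large constant integer
$a$. The loss is at most $1+\eps$. By Fact~\ref{fact}, $N_P(ak)\le N^a$ and $\ln H\le k\le N$.

For the lower bounds, take $\eps_0=c/4$ and $k'=\lfloor c^2\ln H/(4\eps^2)\rfloor$. Then $k'\ge\ln H$, so
Theorem~\ref{thm:lower} applies to $k'$. The loss is at least $1+2\eps>1/(1-\eps)$. Since $k=O(k')$, we
have $N_P(k')\ge N^{\Omega(1)}$ by Fact~\ref{fact}, and $\lambda_P(k')=O(\lambda_P(k))$. This proves
Theorem~\ref{thm:poset}.

Theorem~\ref{thm:chain} is the case of a total order. Its last sentence follows from
$(m/k)^k\le\binom{m+k}{k}\le(m+1)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Theorem~\ref{thm:lower} with $k=\lceil2d/c\rceil$. For $m_0$ large we have $k\le\sqrt m$, so
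$N_P(k)^c\ge m^{ck/2}\ge m^d$. For the upper bound, apply Theorem~\ref{thm:upper} with $k=d$.
\end{proof}

\subsection{From Separated Families to Hard Distributions}\label{sec:transfer}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We first normalize the family. Keep $n\ge\delta n_0/3$ members whose maxima $\|f_i\|$ lie in one interval
of length $\delta/2$, and put $v_i=f_i+2-\|f_i\|$. These vectors are monotone, lie in $[1,2]^P$, and satisfy
$x_j\cdot(v_j-v_i)\ge\delta/2$ for $i\ne j$. Divide each $x_j$ by $x_j\cdot v_j$, which is positive and at
most $2$. The result is still a lottery because $v_j\ge1$. With $\sigma=\delta/4$ we now have
\begin{equation}\label{eq:normal}
\|v_j\|=2,\qquad x_j\cdot v_j=1,\qquad x_j\cdot v_i\le1-\sigma\quad(i\ne j).
\end{equation}

Let $R=H/2$, $\Lambda=\ln R$, $\eta=\psi(\sigma\Lambda)$ and $\beta=\sigma/20$. From
$\sigma\le1/4<\Lambda$ and $\eta-\ln(1+\eta)\le\min\{\eta,\eta^2\}$ we get
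\begin{equation}\label{eq:eta}
\sigma\le\eta\le\Lambda,\qquad \eta-\ln(1+\eta)\le\sigma\Lambda .
\end{equation}

The prior is random. Draw $s_1,\dots,s_n$ independently and uniformly from $[0,1+\Lambda]$, and put
\[
z_i=\min\{e^{s_i},R\},\qquad \mu_i=\frac{1+\Lambda}{nz_i}.
\]
Let $\D$ give the valuation $z_iv_i\in[1,H]^P$ probability proportional to $\mu_i$. Only ratios of revenues
matter, so we work with the \emph{score}
\[
S(M)=\sum_{i=1}^n\mu_i\Rev(M,z_iv_i).
\]
Let $Z$ be the equal-revenue variable on $[1,R]$, so $\Pr[Z\ge z]=1/z$ there and $\Ex Z=1+\Lambda$. For
every bounded measurable function $\phi$,
\begin{equation}\label{eq:weights}
\Ex[n\mu_i\phi(z_i)]=\int_1^R\frac{\phi(z)}{z^2}\,dz+\frac{\phi(R)}R=\Ex\phi(Z).
\end{equation}
Each term of a score lies in $[0,U/n]$, where $U=2(1+\Lambda)$. By Hoeffding's inequality, a sum of at most
$n$ independent terms in this range exceeds its mean by more than $\beta$ with probability at most
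\[
\xi=\exp(-2n\beta^2/U^2),
\]
and the same holds for falling short of the mean.

Lemma~\ref{lem:high} below shows that some menu scores at least $2+\eta/2-\beta$, except with probability
$\xi$. Lemma~\ref{lem:low} shows that $\xi\le1/20$ and that, except with probability $1/20$, all menus
within the budget score at most $2+2\beta$. These probabilities are over the scales $z_i$ and the coins of
the learner. We can therefore fix the scales so that both conclusions hold with probability at least $9/10$
over the coins. The parts that do not involve the coins then hold outright. As
$\beta\le\min\{\eta/20,1/80\}$, the loss is at least
\[
\frac{2+\eta/2-\beta}{2+2\beta}\ge1+\frac\eta6\ge1+\frac{\psi(\delta\ln H)}{48},
\]
where the last step uses $\Lambda\ge\frac12\ln H$.
\end{proof}

\begin{lemma}\label{lem:high}
With probability at least $1-\xi$, some menu has score at least $2+\eta/2-\beta$.
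\end{lemma}

\begin{proof}
For $1\le z\le R$ define
\[
\alpha(z)=\frac12+\frac{\ln z}{2\Lambda}\in\Bigl[\frac12,1\Bigr],\qquad
p(z)=\frac12+\frac{(1+\eta)(z-1)}{2\Lambda}.
\]
The menu has a personal entry $(\alpha(z_i)x_i,\,p(z_i))$ for each $i$. It also sells every item outright
at price $p(R)+R$, which is its highest price.

Consider buyer $i$ and write $z=z_i$. Her own entry gives her utility $u(z)=z\alpha(z)-p(z)$. Using
$z\ln z\ge z-1$ and \eqref{eq:eta},
\[
2u(z)=z-1+\frac{z\ln z-(1+\eta)(z-1)}{\Lambda}\ge(z-1)\Bigl(1-\frac\eta\Lambda\Bigr)\ge0 .
\]
Now let $j\ne i$ and write $z_j=rz$. By \eqref{eq:normal} and $\alpha\ge1/2$, her utility from the entry of
$j$ is at most
\[
z\alpha(rz)-p(rz)-\frac{\sigma z}2
=u(z)+\frac z{2\Lambda}\bigl(\ln r-(1+\eta)(r-1)-\sigma\Lambda\bigr).
\]
The maximum of $\ln r-(1+\eta)(r-1)$ over $r>0$ is $\eta-\ln(1+\eta)$. By \eqref{eq:eta} the displayed
utility is thus at most $u(z)$. So either her own entry is a best one or she buys an item outright, and in
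both cases she pays at least $p(z)$. If $z=R$, her favorite item gives her $2R-p(R)-R=u(R)$, and she pays
$p(R)+R$.

Hence the score is at least $\sum_i\mu_i\bigl(p(z_i)+R\cdot\mathbf 1[z_i=R]\bigr)$. The terms of this sum
are independent and lie in $[0,U/n]$. By \eqref{eq:weights} its mean is
$\Ex p(Z)+1=\frac12+\frac{1+\eta}2+1=2+\frac\eta2$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $C=\lfloor\sqrt{n_0}\rfloor$, and fix a language, a learner using at most $C$ samples, and the
learner's coins. If $A$ is large enough, then $\xi\le1/20$, and with probability at least $19/20$ all of the
following have score at most $2+2\beta$: the menus represented by at most $C$ bits, the menus with at most
$C$ entries, and the outputs of the learner on all possible samples from $\D$.
\end{lemma}

\begin{proof}
Fix a menu $M$ and an index $i$. On the ray $\{zv_i\}$ the menu is a single-parameter auction, and we can
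use the calculation of \cite{Myerson}. Let $a(z)\in[0,2]$ be the inner product of $v_i$ with the lottery
chosen by $zv_i$. The buyer's utility is nonnegative and convex in $z$, with subgradient $a(z)$, so it is
at least $\int_1^za$. Therefore
\[
\Ex\Rev(M,Zv_i)\le\Ex[Za(Z)]-\int_1^R\frac{a(z)}z\,dz=a(R)\le2 .
\]
By \eqref{eq:weights} each term of $S(M)$ has mean at most $2/n$, and so $\Pr[S(M)>2+\beta]\le\xi$. We now
take a union bound.

\emph{Short representations.} There are at most $2^{C+1}$ such menus.

\emph{Short menus.} Let $K=\lceil(3U/\beta)^2\rceil$ and $\theta=K^{-1/2}$, and round all entries of a menu
$M$ to get $\tilde M$. Lemma~\ref{lem:round} with $w=v$ gives
$\Rev(\tilde M,v)\ge\Rev(M,v)-3\|v\|/\sqrt K$. Since $\sum_i\mu_i\|z_iv_i\|=U$, we have
$S(M)\le S(\tilde M)+\beta$. It is thus enough to consider at most $|\cE_K|^C$ rounded menus.

\emph{Few samples.} We may assume that the learner takes exactly $C$ samples. Fix one of the $n^C$
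sequences of indices and condition on the scales at those indices. This fixes the learner's output on the
corresponding sample. The sampled indices contribute at most $CU/n$ to its score. The remaining terms are
still independent, so they sum to at most $2+\beta$ except with probability $\xi$.

It remains to compare the parameters. Put $X=m\ln H/\delta>2$. Then $U/\beta=O(X)$, $n\ge n_0/(3X)$ and
$\log|\cE_K|=O(X^2)$. Hence $\ln(1/\xi)=\Omega(n_0/X^3)$, while the logarithm of the number of events is
$O(\sqrt{n_0}\,(X^2+\ln n_0))$. Also $CU/(n\beta)=O(X^2/\sqrt{n_0})$. For $n_0\ge X^A$ with $A$ a large
absolute constant, we get $CU/n\le\beta$ and a total failure probability of at most $1/20$.
\end{proof}

\section{Constructions of Separated Families}\label{sec:families}

This section proves Proposition~\ref{prop:family}. The integer $k\ge1$ is fixed throughout.

\subsection{Boxes and Layers}

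Let $\cG_k$ be the set of maps $g:P\to\mathbb Z_{\ge0}$ whose sum over every chain is at most $k$. Stanley's
transfer map \cite{Stanley} sends a monotone map $F:P\to\{0,\dots,k\}$ to its jumps
\begin{equation}\label{eq:jumps}
g(e)=F(e)-\max_{e'<e}F(e'),
\end{equation}
where an empty maximum is $0$. It is a bijection onto $\cG_k$: its inverse lets $F(e)$ be the largest
$g$-weight of a chain with top $e$. Thus $|\cG_k|=N_P(k)$.

We define two quantities:
\[
B_P=\max_{g\in\cG_{2k}}\ \prod_{e\in P}(1+g(e)),\qquad\qquad
L_P=\max_{\ell}\ \prod_{j=0}^kN_{\ell^{-1}(j)}(1).
\]
The second maximum is over monotone maps $\ell:P\to\{0,\dots,k\}$. We call the sets $\ell^{-1}(j)$
\emph{layers}, and an empty layer contributes $1$. The quantity $B_P$ counts the ways to shrink the jumps of
one monotone map. The quantity $L_P$ counts the ways to choose a monotone Boolean function on each layer.
Together they bound the order polynomial.

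\begin{lemma}\label{lem:count}
$N_P(k)\le B_PL_P$.
\end{lemma}

\begin{proof}
Addition maps $\cG_k\times\cG_k$ into $\cG_{2k}$, and a given $g$ has at most $\prod_e(1+g(e))$ preimages.
So $N_P(k)^2\le B_PN_P(2k)$. Next, write a monotone map $F:P\to\{0,\dots,2k\}$ as $F=2\ell+b$ with
$\ell=\lfloor F/2\rfloor$. Then $\ell$ is a monotone map into $\{0,\dots,k\}$, and $b$ is Boolean and
monotone on each layer of $\ell$. So $N_P(2k)\le N_P(k)L_P$. Combine the two bounds and divide by $N_P(k)$.
\end{proof}

\subsection{Codes Inside an Arbitrary Set of Words}

Both constructions describe a monotone map by a word, and need many words that differ in a constant
fraction of the positions. The letters may be highly dependent, and their alphabets may have very different
sizes. We therefore use a Gilbert--Varshamov argument in which each position is weighted by the information
it carries.

\begin{lemma}\label{lem:code}
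Let $\cT$ be a set of $T\ge2^W$ words of length $W\ge1$. There are a subset $\cC\subseteq\cT$ of size at
least $T^{1/8}/2$ and probability vectors $\omega^t$ on $\{1,\dots,W\}$, for $t\in\cC$, such that
\[
\sum_{l:\,t_l\ne u_l}\omega^t_l\ge\frac1{10}\qquad\text{for all distinct }t,u\in\cC .
\]
If $\cT$ is a Cartesian product, then $\omega^t$ does not depend on $t$.
\end{lemma}

\begin{proof}
Let $\pi_l(t)$ be the probability that a uniform word of $\cT$ has $l$th letter $t_l$, given that it starts
with $t_1,\dots,t_{l-1}$. Since $\prod_l\pi_l(t)=1/T$, the numbers $\omega^t_l=\ln(1/\pi_l(t))/\ln T$ form a
probability vector. For a product set they do not depend on $t$.

Call an ordered pair $(t,u)$ \emph{bad} if the displayed sum is less than $1/10$. Fix $u$, draw $t$
uniformly, and let
\[
Y=\prod_{l:\,t_l=u_l}\pi_l(t)^{-1/2}.
\]
Given the first $l-1$ letters, let $q$ be the probability that $t_l=u_l$. The factor contributed by position
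$l$ has conditional mean $1-q+\sqrt q\le5/4$. So $\Ex Y\le(5/4)^W\le T^{0.322}$. If $(t,u)$ is bad then
$Y>T^{0.45}$. By Markov's inequality this has probability at most $T^{-1/8}$.

There are thus at most $T^{15/8}$ bad pairs, including the $T$ pairs $(t,t)$. Join two distinct words if
they form a bad pair in either order. The average degree $\bar d$ of this graph is at most $2T^{7/8}-2$. By
Tur\'an's theorem it has an independent set of size at least $T/(\bar d+1)\ge T^{1/8}/2$.
\end{proof}

\subsection{Varying the Sizes of Jumps}

\begin{lemma}\label{lem:box}
Every nonempty $P$ has a $\frac1{80k}$-separated family of size at least $B_P^{1/16}/(80k)$.
\end{lemma}

\begin{proof}
Let $g\in\cG_{2k}$ attain $B_P$, and let $F$ be the monotone map with jumps $g$. Put
$r_e=\lfloor\sqrt{g(e)}\rfloor$. Let $\cT$ be the product of the sets $\{0,\dots,r_e\}$ over the $W\ge1$
elements with $g(e)>0$. Then $|\cT|\ge2^W$, and $|\cT|\ge\sqrt{B_P}$ because $(r_e+1)^2\ge g(e)+1$. Take
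$\cC$ and the common vector $\omega$ from Lemma~\ref{lem:code}. For $t\in\cC$ define
\[
f_t(e)=\frac{F(e)-g(e)+r_et_e}{2k},\qquad x_t(e)=\frac{\omega_et_e}{r_e}
\]
where $g(e)>0$. Elsewhere put $f_t(e)=F(e)/(2k)$ and $x_t(e)=0$. Each $x_t$ is a lottery and each $f_t$ has
values in $[0,1]$. Each $f_t$ is monotone, because \eqref{eq:jumps} gives, for $e'<e$,
\[
2kf_t(e')\le F(e')\le F(e)-g(e)\le2kf_t(e).
\]

Let $\nu(t)=\sum_e\omega_et_e^2\in[0,2k]$. Keep at least $|\cC|/(40k)\ge B_P^{1/16}/(80k)$ words whose
values of $\nu$ lie in one interval of length $1/20$. For two distinct such words,
\[
2k\,x_t\cdot(f_t-f_u)=\sum_e\omega_et_e(t_e-u_e)
=\frac12\sum_e\omega_e(t_e-u_e)^2+\frac{\nu(t)-\nu(u)}2\ge\frac1{20}-\frac1{40}=\frac1{40}.\qedhere
\]
\end{proof}

\subsection{Mirroring the Positions of Jumps}

\begin{lemma}\label{lem:mirror}
Let $Q,Q^*\subseteq P$ be disjoint and nonempty, with no element of $Q^*$ below an element of $Q$. Suppose
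that $e\mapsto e^*$ is an isomorphism from $Q$ onto the reverse of $Q^*$. Then $P$ has a
$\frac1{80k}$-separated family of size at least $L_Q^{1/8}/2$.
\end{lemma}

\begin{proof}
It suffices to construct the family on $Q\cup Q^*$. Let $\ell:Q\to\{0,\dots,k\}$ attain $L_Q$. Split each
layer into as few chains as possible, and let $\Gamma_1,\dots,\Gamma_W$ be all the resulting chains. Let
$\cT$ be the set of maps $b:Q\to\{0,1\}$ that are monotone on each layer, so $|\cT|=L_Q$. Regard $b$ as a
word whose $l$th letter is its restriction to $\Gamma_l$. By Dilworth's theorem, a layer that was split into
$w$ chains contains an antichain of size $w$. Distinct subsets of that antichain have distinct upward
closures in the layer. Hence $|\cT|\ge2^W$, and Lemma~\ref{lem:code} supplies $\cC$ and vectors $\omega^b$.

For $b\in\cC$ and $e\in Q$ define
\[
f_b(e)=\frac{\ell(e)+b(e)}{2k+2},\qquad f_b(e^*)=1-f_b(e).
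\]
The map $f_b$ is monotone on $Q$: within a layer $b$ is monotone, and between layers $\ell$ rises by at
least $1$ while $b$ falls by at most $1$. It is then monotone on $Q^*$ as well. It is at most $1/2$ on $Q$
and at least $1/2$ on $Q^*$, so it is monotone on $Q\cup Q^*$.

Let $e_l$ be the lowest element of $\Gamma_l$ with $b=1$, and let $d_l$ be the highest with $b=0$. For each
$l$, the lottery $x_b$ puts probability $\omega^b_l/2$ on $e_l$ and probability $\omega^b_l/2$ on $d_l^*$,
omitting either one if it does not exist. For any other $b'\in\cC$,
\[
f_b(e_l)-f_{b'}(e_l)=\frac{1-b'(e_l)}{2k+2},\qquad
f_b(d_l^*)-f_{b'}(d_l^*)=\frac{b'(d_l)}{2k+2}.
\]
Both differences are nonnegative. If those that exist all vanish, then $b'=b$ on $\Gamma_l$, since $b'$ is
monotone on that chain. So each chain on which $b$ and $b'$ differ contributes at least $\omega^b_l/(4k+4)$
to $x_b\cdot(f_b-f_{b'})$, and no chain contributes a negative amount. Therefore
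\[
x_b\cdot(f_b-f_{b'})\ge\frac1{40(k+1)}\ge\frac1{80k}.\qedhere
\]
\end{proof}

\subsection{Combining the Constructions}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Write $N=N_P(k)$ and $\lambda=\lambda_P(k)$.

Suppose first that $P$ is self-dual, with an isomorphism $e\mapsto e^*$ onto its reverse. Let $\tau(e)$ be
the size of a longest chain with top $e$ minus the size of a longest chain with bottom $e$. Then $\tau$ is
strictly increasing along the order, and $\tau(e^*)=-\tau(e)$. So the sets $Q=\{\tau<0\}$ and
$Q^*=\{\tau>0\}$, if nonempty, satisfy the hypothesis of Lemma~\ref{lem:mirror}, and $J=\{\tau=0\}$ is an
antichain.

Reversal gives $N_{Q^*}(k)=N_Q(k)$. Extending maps by zero gives $B_Q\le B_P$. The map that is $k$ on $J$
and $0$ elsewhere gives $(k+1)^{|J|}\le B_P$. Applying Lemma~\ref{lem:count} to $Q$,
\[
N\le N_Q(k)^2(k+1)^{|J|}\le L_Q^2B_P^3 ,
\]
where $L_Q=1$ if $Q$ is empty. Thus $B_P\ge N^{1/5}$ or $L_Q\ge N^{1/5}>1$. In the first case use
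Lemma~\ref{lem:box}, and in the second use Lemma~\ref{lem:mirror}. Either gives a family of size at least
$N^{1/80}/(80k)$.

Now suppose that $P$ is not self-dual, and put $s=\log_2B_P$. The indicator of a union of at most $2k$
antichains belongs to $\cG_{2k}$, so such a union has at most $s$ elements. We use this twice. First, split
$P$ into $h$ antichains and take the $2k$ largest, or all of them if $h\le2k$. This gives
$s\ge m\min\{1,2k/h\}$, and hence $1+m/s\le2+h/k=2^\lambda$. Second, take layers attaining $L_P$ and split
each into as few chains as possible, obtaining $\Gamma_1,\dots,\Gamma_W$. By Dilworth's theorem, the union
of one largest antichain from each of the $k+1\le2k$ layers has $W$ elements, so $W\le s$.

A monotone Boolean function on $\Gamma_l$ can be chosen in $|\Gamma_l|+1$ ways. By the inequality of
arithmetic and geometric means, and because $(1+m/y)^y$ increases with $y$,
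\[
L_P\le\prod_{l=1}^W(|\Gamma_l|+1)\le\Bigl(1+\frac mW\Bigr)^W\le\Bigl(1+\frac ms\Bigr)^s\le B_P^\lambda .
\]
Lemma~\ref{lem:count} gives $N\le B_P^{1+\lambda}\le B_P^{2\lambda}$. Lemma~\ref{lem:box} then gives a family
of size at least $N^{1/(32\lambda)}/(80k)$.
\end{proof}

\noindent{\bf Comment:} In a market with free disposal it is natural to identify the empty bundle with the
null entry, so that $P$ consists of the nonempty bundles. Deleting the full bundle leaves a self-dual order
$P'$. By Fact~\ref{fact}, $N_{P'}(k)\ge N_P(k)/(k+1)\ge\sqrt{N_P(k)}$ when $m\ge8$. Families on $P'$ extend
to $P$. So Proposition~\ref{prop:family} and Theorem~\ref{thm:lower} hold for $P$ with $2$ in place of
$\lambda_P(k)$, and the first case of Theorem~\ref{thm:poset} holds for $P$ as well.

\end{document}
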